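\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gram}{Gram}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ident}{\mathbf{I}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\fronorm}[1]{\norm{#1}_{\mathrm{Fro}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xp}{\widetilde{X}}
\newcommand{\Tp}{\widetilde{T}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\reff}{r_{\mathrm{eff}}}

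\title{Multitask knockoffs with missing responses:\\ a sharp limit for linear constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multitask knockoff filter of Dai and Barber controls the false discovery rate for any number of Gaussian responses with unknown covariance, provided that none of their values is missing. We determine how far this guarantee extends to $n$ individuals, $p$ bounded features and $r\le n$ responses, when each response value is missing independently with probability $\eta$. We consider all constructions whose scores are fixed linear functions of the observed responses. With high probability, any such construction that controls the false discovery rate below $1/2$ for every covariance and every antisymmetric statistic retains the information of at most order $n/(\eta p)$ complete responses. For random sign designs with $n/p$ large and $\eta$ small, we attain this order by an imputation whose scores have exactly a complete-data distribution. Deleting incomplete individuals retains at most order $1/\eta$, so a factor of order $n/p$ can be gained, and no more. We also derive the corresponding threshold for power against Gaussian signals.
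\end{abstract}

\section{Introduction}
When many responses are recorded on the same individuals, a feature that matters for one of them often matters for others, and pooling the responses can reveal effects too weak to be seen in a single regression. The multitask knockoff filter of Dai and Barber \cite{dai2016} pools $r$ responses while controlling the false discovery rate (FDR). Its guarantee needs no bound on $r$ and no knowledge of how the responses are correlated. It does need every response to be measured on every individual, which Dai and Barber arrange in their study of HIV drug resistance by deleting the incomplete individuals. If values are missing independently with probability $\eta$, deletion leaves a fraction $(1-\eta)^r$ of the sample. The remaining data are then worth $r(1-\eta)^r\le 1/(e\eta)$ complete responses, however large $r$ is.

In this work we find how much better a knockoff filter can do. We allow any construction whose scores are linear in the observed responses, with coefficients chosen from the design and the missingness pattern, and we ask for a guarantee that holds for every noise covariance and every antisymmetric statistic. For $n$ individuals, $p$ bounded features and $r\le n$, we show that the effective number of responses is at most of order
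\begin{equation}\label{eqn:rstar}
r_*=\min\Big\{r,\ \frac{n}{\eta p}\Big\}.
\end{equation}
Beyond this limit, the worst-case FDR under the global null is at least $1/2$ (Theorem~\ref{thm:lower}). Conversely, for random sign designs with $n/p$ at least a large constant and $\eta$ at most a small one, the order $r_*$ is attained by an exact imputation, after which the multitask knockoff runs unchanged (Theorem~\ref{thm:upper}). In this setting, therefore, keeping a constant fraction of the information requires
\[n\gtrsim p\,(1+\eta r)\]
observations, and this many suffice. Each missing response per individual costs order $p$ further individuals. Finally, when a constant fraction of the features have Gaussian effects, the signal-to-noise ratio needed for power is of order $r_*^{-1/2}$, although a valid procedure of a different kind needs only $r^{-1/2}$ (Theorem~\ref{thm:power}).

\section{Background}
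We first fix the model and recall the method and the results closest to ours. Throughout, $\norm{\cdot}$ is the Euclidean or operator norm, and $\ip{\cdot}{\cdot}$ is the Euclidean or Frobenius inner product.

\subsection{Multitask learning with missing responses}
The complete data follow the model
\begin{equation}\label{eqn:model}
Y=XB+E,
\end{equation}
where $X\in\R^{n\times p}$ is known, $B\in\R^{p\times r}$, and the rows of $E$ are independent $\normal(0,\Sigma)$ vectors with $\Sigma\succ0$ unknown. We write $X_j$ and $Y_t$ for columns of $X$ and $Y$, and $B_j\in\R^r$ for the $j$th row of $B$. Feature $j$ is null if $B_j=0$. The FDR of a selected set $\Sh$ is the expectation of $\#\{j\in\Sh:B_j=0\}/(|\Sh|\vee1)$.

We observe $Y_{it}$ only for $(i,t)$ in a set $O$, which is independent of $X$, $B$ and $E$. We say that responses are \emph{missing at rate $\eta$} if each pair is left out of $O$ independently with probability $\eta\in(0,1)$. Let $\cM$ be the space of $n\times r$ matrices that vanish outside $O$. The observable linear statistics are then $\ip{L}{Y}$ for $L\in\cM$.

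\subsection{The multitask knockoff filter}
With complete data, the method of \cite{dai2016} starts from a knockoff matrix in the sense of Barber and Cand\`es \cite{barber2015}:
\begin{equation}\label{eqn:knockoff}
\Xp^\top\Xp=X^\top X,\qquad \Xp^\top X=X^\top X-\diag\{s\}.
\end{equation}
If $X$ has full column rank and $0\preceq\diag\{s\}\preceq2X^\top X$, such a matrix can be built inside any $2p$-dimensional subspace that contains the columns of $X$. From the scores $Y^\top X_j$ and $Y^\top\Xp_j$ one computes a statistic $W\in\R^p$, for instance by the group lasso, in such a way that exchanging the $j$th pair of scores changes the sign of $W_j$ and nothing else. Knockoff+ at level $q$ selects $\Sh=\{j:W_j\ge\tau\}$, where $\tau$ is the smallest nonzero value among the $|W_j|$ with
\begin{equation}\label{eqn:filter}
\frac{1+\#\{j:W_j\le-\tau\}}{\#\{j:W_j\ge\tau\}\vee1}\le q.
\end{equation}
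If there is no such value, it selects nothing. The FDR is at most $q$ whenever the law of $W$ is invariant under sign changes of its null coordinates \cite{barber2015}. Theorem~2 of \cite{dai2016} establishes this control for every $\Sigma$, using the fact that all responses share one design matrix.

\subsection{Earlier work on power and on missing data}
The closest negative result is that of Li and Fithian \cite{li2021}, who bound the power of all fixed-design knockoff filters for a single response. Their obstruction is collinearity, and it disappears for well-conditioned designs. Ours persists even for orthogonal designs, and it covers constructions that do not come from a knockoff matrix. Like them, we work with the sums and differences of the scores, a device that also appears in \cite{barber2019,sarkar2022}. Better choices of group knockoff matrices are developed in \cite{spector2022,chu2023}, for fully observed responses. Koyuncu, Gittens and Yener \cite{koyuncu2022} study deletion and imputation for model-X knockoffs, where it is the features that are missing and their distribution is known. We do not know of an earlier lower bound, or an earlier exact imputation, for knockoffs with missing responses of unknown covariance.

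\section{The knockoff filter for missing responses}
In this section we describe a general class of constructions and prove that none of them can pass the limit~\eqref{eqn:rstar}.

\subsection{Linear knockoff constructions}
\begin{definition}
A \emph{linear scheme} is a list of score vectors $T=(T_0,T_1,\Tp_1,\dots,T_p,\Tp_p)$, each of whose coordinates has the form $\ip{L}{Y}$ with $L\in\cM$. The lengths are arbitrary, except that $T_j$ and $\Tp_j$ have equal length. The scheme is \emph{exact at $\Sigma$} if, under that covariance, exchanging $T_j$ with $\Tp_j$ preserves the law of $T$ for every $j$ and every $B$ with $B_j=0$. It is \emph{exact} if this holds at every $\Sigma\succ0$.
\end{definition}

The coefficient matrices $L$ may depend on $X$, on $O$ and on independent randomization, all of which we condition on. They may not depend on the responses. The vector $T_0$ holds any further information that the statistic is allowed to use, such as residuals. Examples include the multitask knockoff on the complete cases, a separate knockoff matrix for each response, and any linear imputation followed by knockoffs. A score may also combine several responses.

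The $j$th exchange negates $U_j=T_j-\Tp_j$, and it fixes $T_0$, the other $U_k$, and all the sums $T_k+\Tp_k$. Let $\cL_j\subseteq\cM$ be the span of the coefficient matrices of $U_j$. Since $T$ is Gaussian, a scheme is exact at $\Sigma$ if and only if, for each $j$,
\begin{equation}\label{eqn:exact}
\begin{gathered}
L^\top X_k=0\quad\text{for all }L\in\cL_j\text{ and }k\ne j,\\
U_j\text{ is uncorrelated with }T_0,\text{ with }U_k\text{ for }k\neq j,\text{ and with every }T_k+\Tp_k.
\end{gathered}
\end{equation}
The covariance of $\ip{L}{Y}$ and $\ip{L'}{Y}$ is $\tr(L\Sigma L'^\top)$, which is linear in $\Sigma$. Exactness on any nonempty open set of covariances therefore already implies exactness.

Let $P_j$ be the orthogonal projection of $\R^{n\times r}$ onto $\cL_j$, and let $e_1,\dots,e_r$ be the standard basis of $\R^r$. For a design with entries in $[-1,1]$, define
\begin{equation}\label{eqn:info}
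\cI_j=\sum_{t=1}^r\fronorm{P_j(X_je_t^\top)}^2,\qquad \reff=\frac1{np}\sum_{j=1}^p\cI_j .
\end{equation}
Thus $\cI_j$ is the trace of the Fisher information about $B_j$ in $U_j$ when $\Sigma=\ident$. We call $\reff$ the \emph{effective number of responses}, and we show in Section~\ref{sec:power} that it governs power. Always $\reff\le r$. For the multitask knockoff with complete data, $\cI_j=rs_j/2$, so $\reff$ is of order $r$ when the $s_j$ are of order $n$.

The most direct extension of \cite{dai2016} would keep the natural scores of the original features and alter only the knockoffs. When each response has few missing values, this forces deletion.

\begin{proposition}\label{prop:deletion}
Let $D_t$ be the diagonal matrix indicating the individuals on whom response $t$ is observed. Consider an exact scheme with $T_k=(X_k^\top D_tY_t)_{t\le r}$ for every $k\ge1$. Fix $j$, and suppose that for each $t$ the rows of $X$ on which response $t$ is missing are linearly independent after column $j$ is removed. Then every matrix in $\cL_j$ vanishes on the rows of all incomplete individuals.
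\end{proposition}
\begin{proof}
Let $L\in\cL_j$ and $k\ne j$. By~\eqref{eqn:exact}, $\ip{L}{Y}$ is uncorrelated with $T_k$, so $X_k^\top D_tL\Sigma e_t=0$ for all $\Sigma\succ0$. The vectors $\Sigma e_t$ span $\R^r$, and hence $X_k^\top D_tL=0$. Also $X_k^\top L=0$. Subtracting gives $X_k^\top(\ident-D_t)L=0$ for every $k\ne j$, and the independence assumption yields $(\ident-D_t)L=0$.
\end{proof}

For a design in general position, the assumption says only that each response has fewer than $p$ missing values. In that case any improvement on deletion must change the original scores as well as the knockoff scores.

\subsection{Filter step}
A statistic $W=w(T)\in\R^p$ is \emph{antisymmetric} if, for each $j$, exchanging $T_j$ with $\Tp_j$ negates $W_j$ and leaves the other coordinates unchanged. We apply the rule~\eqref{eqn:filter} to $W$. For an exact scheme, knockoff+ then has FDR at most $q$ for every such statistic, every $B$ and every $\Sigma$. Our lower bound uses a much weaker requirement.

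\begin{definition}
A linear scheme is \emph{safe at level $q$} if, under $B=0$, the supremum of the FDR of knockoff+ at level $q$, over all $\Sigma\succ0$ and all antisymmetric statistics, is less than $1/2$.
\end{definition}

\subsection{Theoretical results}
\begin{theorem}\label{thm:lower}
Let responses be missing at rate $\eta$. With probability at least $1-2e^{-(n+r)}$ over $O$, the following holds simultaneously for all designs with entries in $[-1,1]$ and all $q\in(0,1)$. Every linear scheme that is safe at level $q$ satisfies
\[\reff\le\frac{6(n+r)}{q\,\eta\,p}.\]
In particular, every exact linear scheme satisfies $\reff\le12(n+r)/(\eta p)$.
\end{theorem}

The proof attaches to each feature the number
\[d_j=\max_{v\in\R^r}\dim(\cL_jv),\qquad\text{where }\cL_jv=\{Lv:L\in\cL_j\}\subseteq\R^n.\]
We show in three lemmas that the $d_j$ share a budget of order $n$, that most of $\cL_j$ consists of matrices of rank at most $d_j$, and that a low-rank matrix avoiding the missing entries must be sparse.

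The first lemma turns a failure of exchangeability into a statistic with large FDR. A converse in this spirit was given for model-X knockoffs in \cite{barber2020}.

\begin{lemma}\label{lem:budget}
If a linear scheme is safe at level $q$, then $\sum_jd_j\le n/q$.
\end{lemma}
\begin{proof}
The maximum defining $d_j$ is attained off the zero set of a nonzero polynomial, so a single $v$ attains it for all $j$. Put $J=\{j:d_j>0\}$ and $U=(U_j)_{j\in J}$. Let $R$ be the space of values taken by $U$ when $Y=zv^\top$ with $z\in\R^n$. Since $\ip{L}{zv^\top}=z^\top Lv$, we have $\dim R\le n$, and the projection of $R$ onto block $j$ has dimension $d_j$.

A sign vector $\sigma\in\{\pm1\}^J$ acts by $\sigma u=(\sigma_ju_j)_{j\in J}$. Let $\cG$ be the group of those $\sigma$ with $\sigma R=R$. Call $j$ and $k$ equivalent if $\sigma_j=\sigma_k$ for all $\sigma\in\cG$. The average of $\sigma_j\sigma_k$ over $\cG$ is $1$ for equivalent indices and $0$ otherwise. For a class $A$ and any $j\in A$, the coordinate projection onto the blocks in $A$ is therefore
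\[\Pi_A=\frac1{|\cG|}\sum_{\sigma\in\cG}\sigma_j\,\sigma,\]
and it maps $R$ into itself. Hence $R$ is the direct sum of the spaces $\Pi_AR$, and
\[\sum_jd_j\le\sum_A|A|\dim(\Pi_AR)\le n\max_A|A|.\]

It remains to show that a class $A$ with $|A|>1/q$ contradicts safety. Among the points of the orbit $\{\sigma U:\sigma\in\{\pm1\}^J\}$ that are nearest to $R$, let $U^*$ be the lexicographically largest. Set
\[W_j=\sign\ip{U_j}{U_j^*}\quad(j\in A),\qquad W_j=0\quad(j\notin A).\]
This statistic is antisymmetric, because $U^*$ depends only on the orbit.

Take $B=0$ and $\Sigma=vv^\top+\epsilon\ident$. We may write $Y=zv^\top+\sqrt\epsilon\,Y'$, where $z$ and $Y'$ have independent standard normal entries. As $\epsilon\to0$, the vector $U$ converges to a Gaussian vector $U^0$ that has a density on $R$. Almost surely all blocks of $U^0$ are nonzero. Almost surely also $\sigma U^0\notin R$ for each $\sigma\notin\cG$, since $R\cap\sigma R$ is then a proper subspace of $R$. With probability tending to one, therefore, $U^*=\sigma U$ for some $\sigma\in\cG$, and the $W_j$ with $j\in A$ are all $+1$ or all $-1$.

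These two outcomes are equally likely, because replacing $Y$ by $-Y$ negates $W$. In the first, the ratio in~\eqref{eqn:filter} equals $1/|A|<q$, so the filter selects $A$ and every discovery is false. The supremum of the FDR is thus at least $1/2$.
\end{proof}

Let $\varphi(d)$ be the largest number of nonzero entries in a matrix of $\cM$ that has rank at most $d$. The perturbation argument in the next proof is classical in the study of spaces of operators of bounded rank; see \cite{flanders1962,amitsur1965}.

\begin{lemma}\label{lem:rank}
If the entries of $X$ lie in $[-1,1]$, then every linear scheme satisfies $\cI_j\le nd_j+\varphi(d_j)$.
\end{lemma}
\begin{proof}
Write $d=d_j$, and choose $v$ and $L_1,\dots,L_d\in\cL_j$ so that $L_1v,\dots,L_dv$ is a basis of $\cL_jv$. The space $\cL'=\{L\in\cL_j:Lv=0\}$ has codimension $d$ in $\cL_j$.

We claim that every $L\in\cL'$ has its columns in $\cL_jv$. Otherwise $L_1v,\dots,L_dv,Lw$ are linearly independent for some $w$. For small $\epsilon\ne0$, so are
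\[L_1(v+\epsilon w),\ \dots,\ L_d(v+\epsilon w),\ L(v+\epsilon w)=\epsilon Lw,\]
which contradicts the definition of $d$. Thus all matrices in $\cL'$ have rank at most $d$.

Let $A$ be the union of their supports. A generic element of $\cL'$ has support exactly $A$, so $|A|\le\varphi(d)$. Since $\cL'$ lies in the coordinate subspace on $A$, its contribution to $\cI_j$ is at most $\sum_{(i,t)\in A}X_{ij}^2\le\varphi(d)$. The orthogonal complement of $\cL'$ in $\cL_j$ has an orthonormal basis of $d$ matrices, and each such matrix $L$ contributes $\norm{L^\top X_j}^2\le n$.
\end{proof}

Bounding $\varphi$ is related to bounding the minrank of a random graph \cite{golovnev2018,alon2020}. Counting zero patterns as in \cite{ronyai2001,alon2020} would lose a factor $\log(1/\eta)$. We avoid this loss by following the degree and dimension of a variety as the random equations arrive. This use of B\'ezout's inequality is in the spirit of \cite{heintz1980}.

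\begin{lemma}\label{lem:sparse}
If responses are missing at rate $\eta$, then with probability at least $1-2e^{-(n+r)}$ we have $\varphi(d)\le5d(n+r)/\eta$ for every $d\ge0$.
\end{lemma}
\begin{proof}
Clearly $\varphi(0)=0$. Fix $d\ge1$, and put $D=d(n+r)$ and $N=5D/\eta$. We may assume $N\le nr$. A matrix of rank at most $d$ is a product of an $n\times d$ and a $d\times r$ matrix, so its entries are quadratic polynomials $f_{it}(x)$ in a vector $x\in\mathbb{C}^D$. Call $x$ \emph{dense} if at least $N$ of the values $f_{it}(x)$ are nonzero.

Draw polynomials $g_1,g_2,\dots$ independently and uniformly from the $nr$ polynomials $f_{it}$. For an irreducible variety $V\subseteq\mathbb{C}^D$, let $\rho_k(V)$ be the probability that $V$ contains a dense common zero of $g_1,\dots,g_k$. We claim that
\begin{equation}\label{eqn:potential}
\rho_k(V)\le\deg(V)\,4^{\dim V}\Big(1-\frac{N}{2nr}\Big)^k .
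\end{equation}
This is trivial if $k=0$ or if $V$ has no dense point. Otherwise, the probability $\alpha$ that $g_1$ does not vanish identically on $V$ is at least $N/(nr)$. When this happens, the irreducible components of $V\cap\{g_1=0\}$, if there are any, have dimension $\dim V-1$. By B\'ezout's inequality \cite{heintz1983}, their degrees sum to at most $2\deg(V)$. The sum of $\deg\cdot\,4^{\dim}$ over these components is thus at most half its value for $V$. Conditioning on $g_1$ and using induction on $k$ gives
\[\rho_k(V)\le\Big(1-\alpha+\frac\alpha2\Big)\deg(V)\,4^{\dim V}\Big(1-\frac{N}{2nr}\Big)^{k-1},\]
which proves~\eqref{eqn:potential}.

Now let the number of draws be Poisson with mean $\lambda nr$, where $\lambda=-\log(1-\eta)\ge\eta$. Each pair $(i,t)$ is then drawn independently with probability $\eta$, so the drawn pairs have the law of the missing entries. Averaging~\eqref{eqn:potential} with $V=\mathbb{C}^D$ gives
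\[\mathbb{P}\{\varphi(d)\ge N\}\le4^De^{-\eta N/2}=(4e^{-5/2})^D\le e^{-d(n+r)}.\]
Summing over $d\ge1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The event in Lemma~\ref{lem:sparse} depends only on $O$. On this event, Lemmas~\ref{lem:budget} and~\ref{lem:rank} give
\[\sum_j\cI_j\le\Big(n+\frac{5(n+r)}{\eta}\Big)\sum_jd_j\le\frac{6n(n+r)}{q\eta}.\]
An exact scheme is safe at every level $q<1/2$, so the last statement follows by letting $q$ increase to $1/2$.
\end{proof}

\section{Knockoffs by exact imputation}\label{sec:upper}
We now construct schemes that reach the limit. Let $Q\in\R^{n\times2p}$ have orthonormal columns whose span contains the columns of $X$ and of a knockoff matrix $\Xp$. With complete data, the multitask knockoff uses $Y$ only through $Q^\top Y$. Our aim is to produce, from the observed entries, a matrix with the same kind of distribution.

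\begin{definition}
A \emph{$\delta$-imputation} for $Q$ is a partition of the responses into blocks $1,\dots,m$, together with matrices $Q_1,\dots,Q_m\in\R^{n\times2p}$, such that row $i$ of $Q_b$ is zero whenever individual $i$ is missing a response in block $b$, and
\begin{equation}\label{eqn:imputation}
Q_b^\top Q=\ident,\qquad Q_b^\top Q_{b'}=\big(1+\delta\,\mathbf{1}\{b=b'\}\big)\ident\qquad\text{for all }b,b'.
\end{equation}
The imputed responses are $\Yh_t=QQ_b^\top Y_t$ for $t$ in block $b$.
\end{definition}

The matrix $\Yh$ involves only observed entries. Let $\Sigma_{\mathrm{block}}$ agree with $\Sigma$ within blocks and be zero between blocks.

\begin{theorem}\label{thm:upper}
Given a $\delta$-imputation, the scores $[X\ \Xp]^\top\Yh$ have, for every $B$ and $\Sigma$, exactly the law of the complete-data scores under noise covariance $\Sigma+\delta\Sigma_{\mathrm{block}}$. They form an exact scheme with $\cI_j=rs_j/(2(1+\delta))$.

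For each $\delta\in(0,1]$ there is a constant $c=c(\delta)\in(0,1)$ such that, if responses are missing at rate $\eta\le c$, the following hold.
\begin{enumerate}
\item[(a)] Let $Q$ be fixed, and let $h$ be the largest squared norm of a row of $Q$. If $h(1+\eta r)\le c/\log n$, then a $\delta$-imputation exists with probability at least $1-2/n$.
\item[(b)] Let $F\in\R^{n\times2p}$ have independent uniform $\pm1$ entries, let $X$ consist of its first $p$ columns, and suppose that $p(1+\eta r)\le cn$. With probability at least $1-Ce^{-c\sqrt p}$, where $C$ is absolute, we have $F^\top F\succeq(n/2)\ident$ and a $\delta$-imputation exists for $Q=F(F^\top F)^{-1/2}$.
\end{enumerate}
\end{theorem}

In case (b) we may take $s_j=n/2$, which gives $\reff\ge r/8$. If $n\ge2p/c$ and there are too many responses for (b), we use only $\lfloor cn/(2\eta p)\rfloor$ of them. Either way $\reff$ is at least a constant multiple of $r_*$. For $r\le n$ and fixed $q$, Theorem~\ref{thm:lower} is therefore sharp up to a constant factor.

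Least squares on the complete cases of each block gives the first identity in~\eqref{eqn:imputation}, but not the second. We repair the second by adding vectors with prescribed supports and a prescribed Gram matrix. The next lemma provides them. Its proof borrows the scheme of Nash's $C^1$ embedding theorem \cite{nash1954}, in which each orthogonal correction removes about half of the remaining error.

\begin{lemma}\label{lem:gram}
There is an absolute constant $c_0\in(0,1/24]$ with the following property. Let $V_1,\dots,V_N$ be subspaces of $\R^n$, each of codimension at most $c_0n$, where $N\le c_0n$. Then every symmetric matrix $\Gamma$ with $\norm{\Gamma-\ident}\le1/4$ is the Gram matrix of some vectors $v_a\in V_a$, $a=1,\dots,N$.
\end{lemma}
\begin{proof}
We first prove an approximate statement: if the codimensions are at most $2c_0n$, and $\Gamma'$ is symmetric with $\norm{\Gamma'-\ident}\le1/2$, then there are $w_a\in V_a$ with
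\begin{equation}\label{eqn:approx}
\norm{\Gram(w)-\Gamma'}\le1/4.
\end{equation}
Let $\Pi_a$ be the orthogonal projection onto $V_a$, let $\Pi_a^\perp=\ident-\Pi_a$, and put
\[\Theta_{ab}=1-\frac{\tr(\Pi_a\Pi_b)}n=\frac{\tr\Pi_a^\perp}n+\frac{\tr\Pi_b^\perp}n-\frac{\tr(\Pi_a^\perp\Pi_b^\perp)}n.\]
Entrywise multiplication by either of the first two terms is multiplication by a diagonal matrix of norm at most $2c_0$. The matrix subtracted in the third term is positive semidefinite, with diagonal entries at most $2c_0$. Schur's inequality states that $\norm{K\circ A}\le(\max_aK_{aa})\norm A$ for $K\succeq0$, where $\circ$ is the entrywise product. Hence $\norm{\Theta\circ A}\le6c_0\norm A\le\norm A/4$ for every $A$.

It follows that the equation $A-\Theta\circ A=\Gamma'$ has a symmetric solution with $\norm A\le\frac43\norm{\Gamma'}\le2$. Since $\norm{A-\Gamma'}\le1/2$ and $\Gamma'\succeq\ident/2$, this solution is positive semidefinite. Take centered, jointly Gaussian vectors $g_a\in\R^n$ with $\E g_ag_b^\top=A_{ab}\ident/n$, and set $w_a=\Pi_ag_a$. Then $\E\Gram(w)=\Gamma'$.

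For unit vectors $x\in\R^N$ and $y\in\R^n$,
\[\E\Big\langle y,\sum_ax_aw_a\Big\rangle^2=\frac1n\sum_{a,b}A_{ab}\ip{x_a\Pi_ay}{x_b\Pi_by}\le\frac2n.\]
Thus $x^\top\Gram(w)x=\norm{\sum_ax_aw_a}^2$ is a weighted sum of $n$ independent $\chi_1^2$ variables, with weights in $[0,2/n]$. By Bernstein's inequality, it differs from its mean by more than $1/8$ with probability at most $2e^{-c'n}$, for an absolute $c'>0$. The unit sphere of $\R^N$ has a $1/4$-net with at most $9^N$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So~\eqref{eqn:approx} fails with probability at most $2\cdot9^Ne^{-c'n}$. Since $1\le N\le c_0n$, this is less than one if $c_0$ is small.

Next we iterate. Starting from $v^{(0)}=0$, we construct $v_a^{(k)}\in V_a$ with
\[\norm{\Gamma-\Gram(v^{(k)})-2^{-k}\ident}\le2^{-k}/4.\]
Given $v^{(k)}$, the matrix $\Gamma'=2^{k+1}(\Gamma-\Gram(v^{(k)}))-\ident$ satisfies $\norm{\Gamma'-\ident}\le1/2$. Apply~\eqref{eqn:approx} to the spaces $V_a\cap\{v^{(k)}_1,\dots,v^{(k)}_N\}^\perp$, whose codimensions are at most $2c_0n$, and set $v^{(k+1)}=v^{(k)}+2^{-(k+1)/2}w$. The cross terms vanish, so
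\[\Gamma-\Gram(v^{(k+1)})-2^{-k-1}\ident=2^{-k-1}\big(\Gamma'-\Gram(w)\big),\]
as required. At every step $\norm{w_a}^2\le7/4$. The sequence therefore converges, and its limit has Gram matrix $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We begin with the distribution of the scores. Since $X=QQ^\top X$, the first identity in~\eqref{eqn:imputation} gives $Q_b^\top X=Q^\top X$, so $Q^\top\Yh$ has mean $Q^\top XB$. For $t$ in block $b$ and $t'$ in block $b'$, the covariance of its columns $t$ and $t'$ is
\[\Sigma_{tt'}Q_b^\top Q_{b'}=(\Sigma+\delta\Sigma_{\mathrm{block}})_{tt'}\ident.\]
This is the law of $Q^\top Y$ in the complete-data model with the stated covariance, and the scores are a fixed linear function of $Q^\top\Yh$. Complete-data scores satisfy~\eqref{eqn:exact} for every covariance, by~\eqref{eqn:knockoff}, so the scheme is exact. The $t$th coordinate of $U_j$ has coefficient matrix $ue_t^\top$, where $u=Q_bQ^\top(X_j-\Xp_j)$. Here $u^\top X_j=s_j$ and $\norm u^2=2(1+\delta)s_j$, which gives the formula for $\cI_j$.

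We next give deterministic conditions for existence. Let $\alpha=\min\{c_0/4,\delta/200\}$, and take $c\le\alpha$. Split the responses into as few blocks as possible of size at most $\lfloor\alpha/\eta\rfloor$. The number of blocks satisfies
\begin{equation}\label{eqn:blocks}
m\le(2/\alpha)(1+\eta r).
\end{equation}
Let $\Delta_b$ be the diagonal matrix indicating the individuals who are complete on block $b$. The variables $(\Delta_b)_{ii}$ are independent over all $i$ and $b$, with means $\pi_b\ge1-\alpha\ge3/4$. Put
\[Z=\big[(\Delta_1-\pi_1\ident)Q\ \ \cdots\ \ (\Delta_m-\pi_m\ident)Q\big].\]
We claim that a $\delta$-imputation exists whenever
\begin{equation}\label{eqn:conditions}
2p(m+1)\le\frac{c_0n}2,\qquad\max_b\tr(\ident-\Delta_b)\le\frac{c_0n}2,\qquad\norm Z^2\le\frac\delta{16}.
\end{equation}
Indeed, $\norm{Q^\top\Delta_bQ-\pi_b\ident}\le\norm Z\le1/4$, so $Q^\top\Delta_bQ\succeq\ident/2$. Define
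\[H_b=\Delta_bQ(Q^\top\Delta_bQ)^{-1}-Q=(\ident-QQ^\top)(\Delta_b-\pi_b\ident)Q(Q^\top\Delta_bQ)^{-1}\]
and $H=[H_1\ \cdots\ H_m]$. Then $Q^\top H=0$ and $\norm H^2\le4\norm Z^2\le\delta/4$.

For each $b$, consider the vectors that are supported on the individuals complete on block $b$ and are orthogonal to all columns of $Q$ and $H$. By~\eqref{eqn:conditions}, they form a space of codimension at most $c_0n$. Lemma~\ref{lem:gram} gives a matrix $G=[G_1\ \cdots\ G_m]$, with the $2p$ columns of $G_b$ in the $b$th space, such that $G^\top G=\ident-H^\top H/\delta$. Set
\[Q_b=Q+H_b+\sqrt\delta\,G_b.\]
Both $Q+H_b$ and $G_b$ vanish on the required rows. Moreover $Q_b^\top Q=\ident$, and
\[Q_b^\top Q_{b'}=\ident+H_b^\top H_{b'}+\delta G_b^\top G_{b'}=\big(1+\delta\,\mathbf{1}\{b=b'\}\big)\ident.\]
This proves the claim.

It remains to verify~\eqref{eqn:conditions} for small enough $c$. The first condition follows from~\eqref{eqn:blocks}, using $2p\le hn$ in case (a). By Hoeffding's inequality, the second fails with probability at most $ne^{-c_0^2n/8}$. In both cases the hypotheses imply $n\ge1/c$, so we may assume that this probability is at most $\min\{1/n,e^{-\sqrt n}\}$. For the third condition, let $\xi_i\in\R^m$ have coordinates $(\Delta_b)_{ii}-\pi_b$. These coordinates are independent, centered and bounded by one, and their variances are at most $\alpha$.

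In case (a), we have $Z^\top Z=\sum_iz_iz_i^\top$, where $z_i$ is the Kronecker product of $\xi_i$ with row $i$ of $Q$. Here $\norm{z_i}^2\le mh$ and $\E Z^\top Z\preceq\alpha\ident$. We use the matrix Chernoff inequality \cite{tropp2012}: if independent positive semidefinite $N\times N$ matrices have norms at most $\kappa$, and the mean of their sum has norm at most $\mu$, then for $u\ge e\mu$ the norm of the sum exceeds $u$ with probability at most $N(e\mu/u)^{u/\kappa}$. With $u=\delta/16$ and $\mu=\alpha$, the failure probability is at most $n\exp\{-\delta/(16mh)\}$. By~\eqref{eqn:blocks}, this is at most $1/n$ for small $c$.

In case (b), we have $F^\top F\succeq(n/2)\ident$ except with probability $2e^{-c'n}$, for an absolute $c'>0$ \cite[Theorem~4.6.1]{vershynin2018}. On that event,
\[\norm Z^2\le2\,\Big\|\frac1n\sum_iz_iz_i^\top\Big\|,\qquad z_i=\xi_i\otimes f_i\in\R^N,\quad N=2pm,\]
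where $f_i$ is row $i$ of $F$. The $z_i$ are independent, with $\norm{z_i}\le\sqrt N$ and $\E z_iz_i^\top\preceq\alpha\ident$. For $w\in\R^{m\times2p}$ with $\fronorm w=1$ and for $k\ge2$, Khintchine's inequality in $f_i$, followed by Minkowski's inequality and the sub-Gaussian moment bound in $\xi_i$, gives
\[\big(\E|\xi_i^\top wf_i|^k\big)^{1/k}\le C\sqrt k\,\big(\E\norm{w^\top\xi_i}^k\big)^{1/k}\le C'k.\]
So the one-dimensional marginals of $z_i$ have sub-exponential norms bounded by an absolute constant. For $n\ge N$ independent vectors in $\R^N$ with this property and with norms at most $\sqrt N$, Theorem~1 of \cite{adamczak2011} states that
\[\Big\|\frac1n\sum_i\big(z_iz_i^\top-\E z_iz_i^\top\big)\Big\|\le C''\sqrt{N/n}\]
with probability at least $1-2e^{-c''\sqrt N}$, where $C''$ and $c''$ are absolute. Hence $\norm Z^2\le2\alpha+2C''\sqrt{4c/\alpha}$, which is at most $\delta/16$ for small $c$.
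\end{proof}

The conditions~\eqref{eqn:conditions} can be checked without looking at the responses. If we make no discoveries when they fail, FDR control holds for every missingness pattern, and the randomness of $O$ matters only for power.

\section{Power comparisons}\label{sec:power}
We now translate the two theorems into a threshold for power.

\subsection{Setting}
Fix $q\in(0,1/2)$ and $\varepsilon\in(0,1)$. The entries of $X$ are independent uniform signs, responses are missing at rate $\eta$, and the true covariance is $\Sigma=\ident$. Independently, a set $S$ of $k=\lceil\varepsilon p\rceil$ features is chosen uniformly. For $j\in S$ the entries of $B_j$ are independent $\normal(0,\nu/n)$ variables, and the other rows are zero. Thus $\nu$ is the signal-to-noise ratio of one feature in one response. The power is $\E|\Sh\cap S|/k$.

\subsection{Results}
\begin{theorem}\label{thm:power}
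There are constants $C_1,c_1>0$, depending only on $q$ and $\varepsilon$, for which the following holds. In the setting above, consider a sequence of problems with $n\ge C_1p$, $\eta\le c_1$, $r\le n$, $p\to\infty$ and $r_*\to\infty$.
\begin{enumerate}
\item[(a)] If $\nu^2r_*\to0$, then the power of knockoff+ tends to zero for every exact linear scheme and every antisymmetric statistic. The same is true of schemes that are only exact at $\Sigma=\ident$ and safe at level $q$.
\item[(b)] If $\nu^2r_*\to\infty$, then there are an exact linear scheme and an antisymmetric statistic for which the power of knockoff+ tends to one.
\item[(c)] If $\nu^2r\to\infty$, then there is a procedure, not of knockoff form, that has FDR at most $q$ for every $B$ and $\Sigma$, and whose power tends to one.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we show that any scheme that is exact at $\Sigma=\ident$ satisfies, conditionally on $X$, $O$ and its randomization,
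\begin{equation}\label{eqn:power}
\E|\Sh|\le C_q\,(1+k\nu^2\reff).
\end{equation}
This suffices, because Theorem~\ref{thm:lower} gives $\reff\le12r_*/q$ with probability tending to one.

Condition also on $S$, and let $\Xi_j$ be the operator $L\mapsto X_jX_j^\top L$ on $\R^{n\times r}$. The complete matrix $Y$ is centered Gaussian with covariance operator
\[K=\ident+\frac\nu n\sum_{j\in S}\Xi_j.\]
By~\eqref{eqn:exact}, the projections $P_j$ are mutually orthogonal, and $P_{j'}\Xi_j=0$ for distinct features $j,j'$. Put $P_0=\ident-\sum_{j\ge1}P_j$ and $K_0=\sum_{j\ge0}P_jKP_j$. Then $K\succeq\ident$, $K_0\succeq\ident$, and
\[K-K_0=\frac\nu n\sum_{j\in S}(P_j\Xi_jP_0+P_0\Xi_jP_j).\]
The sum of the two Kullback--Leibler divergences between $\normal(0,K)$ and $\normal(0,K_0)$ equals $\frac12\fronorm{K_0^{-1/2}(K-K_0)K^{-1/2}}^2$. Since $\Xi_j^2=n\Xi_j$ and $\tr(P_j\Xi_j)=\cI_j$, each divergence is at most
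\begin{equation}\label{eqn:kl}
\frac12\fronorm{K-K_0}^2\le\frac{\nu^2}{n^2}\sum_{j\in S}\tr(P_j\Xi_j^2)=\frac{\nu^2}n\sum_{j\in S}\cI_j.
\end{equation}

The reflection $\ident-2P_j$ preserves $\normal(0,K_0)$, and by~\eqref{eqn:exact} its effect on $T$ is the $j$th exchange. Under $\normal(0,K_0)$, therefore, the signs of the nonzero $W_j$ are independent and fair given the magnitudes. Order these signs by decreasing magnitude, breaking ties by index, and let $\theta=(1-q)/(1+q)$. If $|\Sh|\ge\ell\ge1$, then for some $\ell'\ge\ell$ the first $\ell'$ signs sum to at least $\theta\ell'$. By Hoeffding's inequality, this has probability at most $\sum_{\ell'\ge\ell}e^{-\theta^2\ell'/2}$. So the mean of $\exp(\theta^2|\Sh|/4)$ under $\normal(0,K_0)$ is bounded in terms of $q$.

Now apply the entropy inequality $\E_{\mu}f\le\mathrm{KL}(\mu\,\|\,\mu_0)+\log\E_{\mu_0}e^f$, with $\mu=\normal(0,K)$, $\mu_0=\normal(0,K_0)$ and $f=\theta^2|\Sh|/4$. The average over $S$ of the bound~\eqref{eqn:kl} is $k\nu^2\reff$, and~\eqref{eqn:power} follows.

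For (b), let $c=c(1)$ be the constant of Theorem~\ref{thm:upper}, and take $C_1\ge2/c$ and $c_1\le c$. Use only the first
\[r'=\min\{r,\lfloor cn/(2\eta p)\rfloor\}\ge cr_*/4\]
responses, and append $p$ random sign columns to $X$ to form $F$. With probability tending to one, Theorem~\ref{thm:upper}(b) applies with $\delta=1$ and $s_j=s=n/2$. Otherwise we set all scores to zero. Define
\[B^-=s^{-1}(X-\Xp)^\top\Yh,\qquad B^+=(2X^\top X-s\ident)^{-1}(X+\Xp)^\top\Yh,\qquad W_j=\ip{B_j^-}{B_j^+}.\]
This statistic is antisymmetric. The scores have the complete-data law with covariance $2\ident$. By~\eqref{eqn:knockoff}, given $B$, the matrices $B^-$ and $B^+$ are therefore independent unbiased Gaussian estimates of the first $r'$ columns of $B$, with independent columns and with entrywise variances at most $4/s=8/n$.

Given $S$, it follows that $W_j$ has mean $r'\nu/n$ for $j\in S$ and mean zero otherwise, and has variance at most $2r'(\nu+8)^2/n^2$. Put $\tau_0=r'\nu/(2n)$. Chebyshev's inequality gives
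\begin{equation}\label{eqn:chebyshev}
\mathbb{P}\{|W_j-\E W_j|\ge\tau_0\}\le\frac{8(\nu+8)^2}{r'\nu^2}\to0.
\end{equation}
By Markov's inequality, with probability tending to one, all but $o(p)$ features in $S$ have $W_j\ge\tau_0$, and only $o(p)$ features have $W_j\le-\tau_0$. Then the inequality~\eqref{eqn:filter} holds at $\tau_0$, so the filter selects $k-o(p)$ members of $S$.

For (c), choose $\ell$ with $2^{-\ell}\le q\varepsilon/2$, and form $2\ell$ disjoint folds of $\lfloor n/(2\ell)\rfloor$ individuals. In each fold, estimate each column of $B$ by least squares on the individuals for whom that response is observed. Make no discoveries unless all $2\ell r$ Gram matrices are at least $n\ident/(16\ell)$. If $C_1$ is large and $c_1\le1/4$, this condition holds with probability tending to one, by Hoeffding's inequality, the singular value bound of \cite{vershynin2018} used above, and a union bound with $r\le n$.

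Pair the folds, and flag feature $j$ if, in each of the $\ell$ pairs, the two estimates of $B_j$ have a positive inner product. Report the flagged features if there are at least $\varepsilon p/2$ of them, and otherwise report none. This is a self-consistent rule in the sense of \cite{blanchard2008}. For a null feature the $\ell$ inner products are independent and symmetric, whatever $\Sigma$ is. The FDR is thus at most $p2^{-\ell}/(\varepsilon p/2)\le q$. The calculation in~\eqref{eqn:chebyshev}, with $r$ in place of $r'$ and $\nu+16\ell$ in place of $\nu+8$, shows that each feature in $S$ is flagged with probability tending to one. Hence the power tends to one.
\end{proof}

As an example, take $r=n$, $p\approx n^{3/4}$ and $\eta=n^{-1/4}$. The multitask knockoff on the complete cases of any preselected set of responses has $\E\reff\le1/(e\eta)$, so by~\eqref{eqn:power} its power tends to zero when $\nu\ll n^{-1/8}$. Exact imputation lowers the threshold to $n^{-1/4}$, and no exact linear scheme lowers it further. Yet FDR control with power tending to one is possible as soon as $\nu\gg n^{-1/2}$.

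\section{Discussion}
We have shown that the multitask knockoff filter can be run exactly on incomplete responses, at a cost in sample size that no linear construction avoids. The cost comes from the combination of missing values and unknown correlation. With complete data, \cite{dai2016} handles any $r$, and if $\Sigma$ is known to be diagonal, a separate knockoff matrix for each response suffices.

The lower bound does not cover nonlinear imputation, or constructions tuned on part of the responses. Nor does it exclude a guarantee for one particular statistic, or an approximate guarantee for well-conditioned $\Sigma$, since Lemma~\ref{lem:budget} uses a specially chosen statistic and a nearly singular covariance. We have proved sharpness for random sign designs with $r\le n$, $n/p$ large and $\eta$ small, and we have not optimized the constants or tested the construction numerically. It would be interesting to know whether a nonlinear construction can produce exactly symmetric null signs while using many more than $n/(\eta p)$ responses.

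\begin{thebibliography}{99}\small
\bibitem{adamczak2011} R.~Adamczak, A.~E. Litvak, A.~Pajor and N.~Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. \emph{C. R. Math. Acad. Sci. Paris} 349, 2011. arXiv:1012.0294.
\bibitem{alon2020} N.~Alon, I.~Balla, L.~Gishboliner, A.~Mond and F.~Mousset. The minrank of random graphs over arbitrary fields. \emph{Israel J. Math.} 235, 2020. arXiv:1809.01873.
\bibitem{amitsur1965} S.~A. Amitsur. Generalized polynomial identities and pivotal monomials. \emph{Trans. Amer. Math. Soc.} 114, 1965.
\bibitem{barber2015} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2015.
\bibitem{barber2019} R.~F. Barber and E.~J. Cand\`es. A knockoff filter for high-dimensional selective inference. \emph{Ann. Statist.} 47, 2019.
\bibitem{barber2020} R.~F. Barber, E.~J. Cand\`es and R.~J. Samworth. Robust inference with knockoffs. \emph{Ann. Statist.} 48, 2020.
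\bibitem{blanchard2008} G.~Blanchard and E.~Roquain. Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 2008.
\bibitem{chu2023} B.~B. Chu et al. Second-order group knockoffs with applications to GWAS. arXiv:2310.15069, 2023.
\bibitem{dai2016} R.~Dai and R.~F. Barber. The knockoff filter for FDR control in group-sparse and multitask regression. \emph{Proc. ICML}, 2016. arXiv:1602.03589.
\bibitem{flanders1962} H.~Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37, 1962.
\bibitem{golovnev2018} A.~Golovnev, O.~Regev and O.~Weinstein. The minrank of random graphs. \emph{IEEE Trans. Inform. Theory} 64, 2018. arXiv:1607.04842.
\bibitem{heintz1983} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.} 24, 1983.
\bibitem{heintz1980} J.~Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. \emph{Proc. STOC}, 1980.
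\bibitem{koyuncu2022} D.~Koyuncu, A.~Gittens and B.~Yener. Extending model-X framework to missing data. arXiv:2202.13054.
\bibitem{li2021} X.~Li and W.~Fithian. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388, 2021.
\bibitem{nash1954} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 1954.
\bibitem{ronyai2001} L.~R\'onyai, L.~Babai and M.~K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.} 14, 2001.
\bibitem{sarkar2022} S.~K. Sarkar and C.~Y. Tang. Adjusting the Benjamini--Hochberg method for controlling the false discovery rate in knockoff-assisted variable selection. \emph{Biometrika} 109, 2022.
\bibitem{spector2022} A.~Spector and L.~Janson. Powerful knockoffs via minimizing reconstructability. \emph{Ann. Statist.} 50, 2022. arXiv:2011.14625.
\bibitem{tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
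\bibitem{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
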